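# When one bit is enough: finite-alphabet message passing for two clusters in sparse networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cavity equations with which Reichardt and Leone located the detectability transition of two planted clusters describe nodes that exchange three symbols. We ask how far the transition can be lowered by any update rule with $L$ symbols, including random rules and rules that change from round to round. We work on the infinite, locally tree-like network with mean excess degree $B>1$, starting from messages correlated with the clusters. For power-law degrees with exponent $3<\gamma\le 3+c/L$, where $c>0$ depends on the constants in the power law, the best threshold is exactly $p_{in}=\frac12(1+B^{-1/(2\gamma-4)})$, and one bit attains it. For general degree distributions, some finite alphabet attains the Kesten–Stigum threshold if and only if $\langle k^{2+\delta}\rangle=\infty$ for every $\delta>0$, and then one bit suffices. The known impossibility theorem for regular trees thus fails for some random trees of finite mean degree. For three links per node, the value $7/8$ found by Reichardt and Leone is optimal among three-symbol rules that treat the clusters symmetrically.

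---

Inference on a large network is often done by letting neighbors exchange short messages. Each message discards information, and the losses accumulate from round to round. A basic question is how much stronger a signal must be to survive this. Reichardt and Leone [1] analyzed one such process for two planted clusters and a prescribed degree distribution $p(k)$. In their zero-temperature cavity equations, a node reports the majority of its incoming messages, or a tie. The clusters become visible when the probability $p_{in}$ that a link lies inside a cluster passes a critical value. This value is $7/8$ for three links per node, and it stays above $1/2$ for their scale-free networks with exponent $\gamma=3$.

In this paper, we optimize over the update rule. Without a limit on the messages, the threshold on trees is the Kesten–Stigum threshold [2,3], which also governs the two-cluster block model [4,5]. The rule of Ref. [1] is known in phylogenetics as parsimony, where $7/8$ appears as the mutation probability $1/8$ [6]. Evans, Kenyon, Peres and Schulman conjectured that no finite alphabet reaches the Kesten–Stigum threshold [3]. Mossel treated a fixed symmetric one-bit rule on periodic trees [7]. Jain, Koehler, Liu and Mossel proved the conjecture on regular trees, for rules that may change with the round, and bounded the gap between two powers of $L$ [8]. We will find the exact class of degree distributions on which the conjecture holds. For a range of scale-free networks we will also compute the optimal $L$-symbol threshold itself.

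Specifically, we take two equal clusters with the same degree distribution and finite $\langle k\rangle$. We send the number of nodes to infinity before the number of rounds. The network behind a link is then a Galton–Watson tree whose offspring number $K$ is the excess degree, $P(K=d)=(d+1)p(d+1)/\langle k\rangle$. The root has a uniform label $s=\pm1$, and each child independently has its parent's label with probability $p_{in}$. We write

$$\theta=2p_{in}-1\in(0,1),\qquad B=EK,\qquad Q_k=P(K\ge k),$$

and assume $1<B\le\infty$. The Kesten–Stigum threshold is $\theta_{KS}=B^{-1/2}$.

An *$L$-symbol scheme* uses an alphabet of size $L$. The initial message $M_0$ is a random function of the sender's label. The message $M_{t+1}$ is a function of $K$, of the $K$ messages sent by the children in round $t$, and of private randomness. This function may depend on $t$, $\theta$ and $p(k)$. Nodes have no other memory. Put

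$$X_t=E[s\mid M_t],\qquad I_t=EX_t^2 .$$

A scheme *detects* if $I_t$ does not tend to zero. Let $\theta_L$ be the infimum of the $\theta$ at which some $L$-symbol scheme detects, with $\theta_L=1$ if there is none. Our lower bounds hold even if $M_0$ is the true label.

We call a scheme on the alphabet $\{+,-,0\}$ *symmetric* if its initial channel and its rules commute with the exchange of $+$ and $-$. The iteration of Ref. [1] is of this kind.

**Theorem 1.** *With three links per node, no symmetric three-symbol scheme detects for $p_{in}<7/8$. The rule of Ref. [1] detects for $p_{in}>7/8$.*

Hubs change the picture. Let $\alpha=\sup\{a:EK^a<\infty\}$ if $B<\infty$, and let $\alpha=1$ if $B=\infty$. A power law with $\gamma>3$ has $\alpha=\gamma-2$.

**Theorem 2.** *If $\alpha<\infty$ and $B\theta^{2\alpha}>1$, there is a one-bit scheme with $\inf_t I_t>0$. Such a scheme exists for initial bits with any fixed positive bias toward the true labels.*

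In particular, one bit lowers the threshold of the $\gamma=3$ networks of Ref. [1] to $p_{in}=1/2$. Our main lower bound shows that for $\gamma$ slightly above 3 the construction cannot be improved, even with more symbols.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Suppose that $B\ge2$, $\gamma>3$, and $A_1k^{2-\gamma}\le Q_k\le A_2k^{2-\gamma}$ for all $k\ge1$. Then for every $L\ge2$ with $L(\gamma-3)\le c_0A_1/A_2$,*

$$\theta_L=B^{-1/(2\gamma-4)}. \tag{1}$$

Ref. [1] considers the families $p(k)\propto k^{-\gamma}$ for $k\ge k_{\min}$ and $p(k)\propto(k+\Delta k)^{-\gamma}$. At fixed $k_{\min}$ or $\Delta k$, the constants $A_1,A_2$ can be chosen uniformly for $3\le\gamma\le7/2$, and $B\to\infty$ as $\gamma\downarrow3$. So (1) holds in both families on an interval $3<\gamma\le3+c/L$.

**Theorem 4.** *If $\langle k^{2+\delta}\rangle<\infty$ for some $\delta>0$, then $\theta_L>\theta_{KS}$ for every finite $L$. Otherwise $\theta_2=\theta_{KS}$.*

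The second case includes distributions with finite $B$, such as $p(k)\propto k^{-3}(\log k)^{-2}$ for $k\ge3$.

Let us first describe one round of an arbitrary scheme. Let $U_i$ be the posterior mean of a node's label given the message of its $i$th child. Its law $\nu$ is that of $U=\theta X_t$. It has mean zero and second moment $J=\theta^2I_t$. Given $K$ and $s$, the $U_i$ are independent with law $(1+su)\,\nu(du)$. By Bayes' rule, the posterior mean $Y$ given all the inputs satisfies

$$Y=\tanh\sum_{i=1}^K\operatorname{artanh}U_i,\qquad X_{t+1}=E[Y\mid M_{t+1}]. \tag{2}$$

We need a standard type of second-moment bound (compare Refs. [3,8]). Two observations that are independent given $s$, with posterior means $y$ and $u$, combine to $y'=(y+u)/(1+yu)$. Their joint law has density $1+yu$ with respect to the product of the marginals. Writing $E_0$ for the expectation under that product,

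$$1-Ey'^2=E_0\frac{(1-y^2)(1-u^2)}{1+yu}\ge(1-Ey^2)(1-Eu^2)-Ey^3\,Eu^3,$$

where we used $1/(1+yu)\ge1-yu$. If $|u|\le\theta$, this gives $Ey'^2\le Ey^2+Eu^2-(1-\theta)Ey^2Eu^2$. Adding the children one at a time, we obtain $E[Y^2\mid K]\le KJ$ and, for finite $B$,

$$I_{t+1}\le EY^2\le B\theta^2I_t-(1-\theta)\theta^4Q_2I_t^2 . \tag{3}$$

Here $Q_2>0$ because $B>1$. Equation (3) implies $\theta_L\ge\theta_{KS}$.

The same calculation connects $I_t$ to the accuracy $A$ of a node that guesses its label optimally from its incoming messages. Using one neighbor for the lower bound and all of them for the upper bound gives $(1-p(0))\theta I_t\le2A-1\le\theta\sqrt{\langle k\rangle I_t}$. Thus a scheme detects exactly when this accuracy does not tend to $1/2$.

We now turn to three links per node, so that $K=2$, and prove Theorem 1. In a symmetric scheme,

$$P(M_t=\pm\mid s)=x\pm sr,\qquad P(M_t=0)=z=1-2x,$$

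with $|r|\le x\le1/2$. Hence $4r^2\le I_t\le2|r|$. Conditioning on the parent's label instead replaces $r$ by $\theta r$.

Read the symbols as $\pm1$ and $0$. Let $\lambda$ be the mean output on the input $(+,+)$, and let $\mu$ be the mean output averaged over $(+,0)$ and $(0,+)$. The inputs $(+,-)$, $(-,+)$ and $(0,0)$ together contribute nothing to the mean, by symmetry. The next round therefore has

$$r'=\theta r\,(2\lambda x+2\mu z),\qquad x'\ge|\lambda|x^2+2|\mu|xz. \tag{4}$$

If $x$ ever vanishes, then $r=0$ from that round on, so assume $x>0$. Put $\bar x=\min(x,1/3)$. We claim that for $\lambda,\mu\in[0,1]$,

$$2\lambda x+2\mu z\le\frac43\left(\frac{\lambda x^2+2\mu xz}{\bar x}\right)^{3/5}. \tag{5}$$

The right side is concave in $(\lambda,\mu)$, so it suffices to check the corners. The corner $(0,0)$ is trivial.

- At $(1,0)$, the claim follows from $x\ge\bar x$ and $\bar x^{2/5}\le3^{-2/5}<2/3$.
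- At $(0,1)$, it follows from $x\ge\bar x$ and $(2z)^{2/5}\le2^{2/5}<4/3$.
- At $(1,1)$ with $x\le1/3$, put $v=2-3x\in[1,2]$. The claim reads $(1+v)/2\le v^{3/5}$. It holds at both endpoints, and hence throughout by concavity.
- At $(1,1)$ with $x\ge1/3$, put $v=3x-1\in[0,1/2]$. The claim reads $1-v/2\le(1-v^2)^{3/5}$. It holds because $v^2\le v/2$.

The lower bound on $x'$ in (4) is at most $2x-3x^2\le1/3$, so it is also a lower bound on $\bar x'$. Combining (4) and (5),

$$|r'|\,\bar x'^{-3/5}\le\frac{4\theta}{3}\,|r|\,\bar x^{-3/5}.$$

Thus $r\to0$ whenever $\theta<3/4$, that is, whenever $p_{in}<7/8$.

The other half of Theorem 1 is known [1,6], and we include the short argument. Start the rule of Ref. [1] from the true labels and put $v=1-3x$. Then $r'=2\theta(1-x)r>0$ and $v'=v^2-3\theta^2r^2$, and $|v|\le1/2$ in every round. If $r\to0$, then $v\to0$ and $r'/r\to4\theta/3$. This is impossible for $\theta>3/4$. ∎

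Let us next see how hubs help, and prove Theorem 2. Jain et al. observed that a logical OR loses almost no information when its inputs are rarely one [8]. They also noted that a scheme might alternate such steps with steps that make ones rare again, and they showed that on regular trees this does not reach $\theta_{KS}$. We use hubs for the second kind of step. In one round only hubs may send a one, and in the following rounds all nodes relay these rare ones.

Choose $k_0$ so that $b=E\min(K,k_0)$ satisfies $b\theta^{2\alpha}>1$, and define $a$ by $b\theta^{2a}=1$. Then $a>\alpha\ge1$. It follows that

$$\sup_{k\text{ odd}}k^aQ_k=\infty, \tag{6}$$

since otherwise all moments of $K$ of order below $a$ would be finite.

Describe a one-bit message by $P(M=1\mid s)=x+sr$ with $r>0$. It has $I\ge4r^2$. Given the parent's label $s$, the bit is one with probability $x+s\theta r$. The numbers $x$ and $r$ evolve deterministically, so the rules may depend on them. Initially $x=1/2$. Fix a large odd $k$. Below, $c_1,c_2>0$ do not depend on $k$.

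A *vote* is a round applied when $x\le1/2$. A node with $K<k$ sends zero. A node with $K\ge k$ takes $k$ of its inputs, independently changes each zero to a one with probability $(1/2-x)/(1-x)$, and sends the majority. Each modified input is one with probability $1/2+sw$, where

$$w=\frac{\theta r}{2(1-x)}\ge\frac{\theta r}{2}.$$

The majority is one with probability $1/2+s\,g(w)$, where $g(0)=0$ and

$$g'(w)=k\binom{k-1}{(k-1)/2}\left(\tfrac14-w^2\right)^{(k-1)/2}.$$

This derivative is at least a constant times $\sqrt k$ for $w\le1/(2\sqrt k)$. After a vote, therefore,

$$x_0+r_0\le Q_k,\qquad r_0=Q_k\,g(w)\ge c_1Q_k\min(1,\sqrt k\,r). \tag{7}$$

A *relay* is a round in which every node sends the OR of $\min(K,k_0)$ of its inputs. The output is one with probability $h(x+s\theta r)$, where $h(y)=1-E(1-y)^{\min(K,k_0)}$. We have $h(y)\le by$ and $h'(y)\ge b(1-k_0y)$. Successive relays after a vote thus satisfy

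$$x_j+r_j\le b^jQ_k,\qquad r_{j+1}\ge b\theta\,(1-k_0b^jQ_k)\,r_j .$$

Put $y_*=(b-1)/(2bk_0)$ and take $k$ so large that $Q_k\le y_*$. Perform $m$ relays, where $m\ge0$ is the largest integer with $b^mQ_k\le y_*$. Then $x_m\le1/2$, so another vote can follow. Also $\sum_{j<m}k_0b^jQ_k\le1/2$, so

$$r_j\ge\tfrac12(b\theta)^jr_0\qquad(0\le j\le m). \tag{8}$$

Since $b\theta=b^{1-1/(2a)}$ and $b^m>y_*/(bQ_k)$, Eqs. (7) and (8) show that a full cycle maps $r$ to

$$r_m\ge c_2\,Q_k^{1/(2a)}\min(1,\sqrt k\,r)=c_2\,(k^aQ_k)^{1/(2a)}\min(k^{-1/2},r).$$

By (6) we can choose $k$ so that $r_m\ge2\min(k^{-1/2},r)$. As the cycle is repeated, its final value of $r$ at least doubles until it exceeds $k^{-1/2}$, and then stays above $k^{-1/2}$. Equations (7) and (8) bound $r$ from below in the intermediate rounds as well. Hence $\inf_tI_t>0$. ∎

For the lower bounds we follow a higher moment of $X_t$. Fix $a\in(1,3/2]$ and $\theta_0<1$, and assume $\theta\le\theta_0$. From now on, $C$ denotes constants that depend only on $\theta_0$. As in the usual proofs of Rosenthal and Fuk–Nagaev inequalities [9], we separate the case in which one input dominates. Let

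$$G=\{U_i^2\le KJ\text{ for all }i\le K\}.$$

We may assume $J>0$. We claim that

$$E[Y^4;G\mid K=k]\le C(kJ)^2, \tag{9}$$

$$E[|Y|^{2a};G^c\mid K=k]\le k\,E\big[|U|^{2a}+CkJ|U|^{2a-2};\,U^2>kJ\big]. \tag{10}$$

It is essential for Theorem 3 that the coefficient of $|U|^{2a}$ inside the last expectation is exactly one.

To prove these bounds, take $\tau>0$ with $kJ\le\tau^2\le1$, and put $V_i=\operatorname{artanh}(U_i)\,\mathbf 1\{|U_i|\le\tau\}$. Write $E_s$ for the expectation given $s$. Then $|V_i|\le C\tau$ and $E_sV_i^2\le CJ$. Since $\nu$ has mean zero and $|(1+su)\operatorname{artanh}u-u|\le Cu^2$, we also have

$$|E_sV_i|\le E[|U|;|U|>\tau]+CJ\le CJ/\tau .$$

A sum $R$ of at most $k$ of these conditionally independent variables therefore satisfies

$$|E_sR|\le CkJ/\tau,\qquad E_sR^2\le CkJ,\qquad E_sR^4\le CkJ\tau^2. \tag{11}$$

If $kJ>1$, then (9) is trivial. Otherwise take $\tau^2=kJ$ and $R=\sum_iV_i$. On $G$ we have $|Y|\le|R|$, so (11) gives (9).

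On $G^c$, some input $i$ has the largest absolute value and satisfies $U_i^2>kJ$. Fix $i$, condition on $s$ and on $U_i=u$, and take $\tau=|u|$ and $R=\sum_{j\ne i}V_j$. On the event that input $i$ is the largest, $|Y|^{2a}=F(R)$, where

$$F(y)=|\tanh(\operatorname{artanh}u+y)|^{2a}.$$

Differentiation gives $|F'(0)|\le3|u|^{2a-1}$ and

$$|F''(y)|\le6(|u|+|y|)^{2a-2}\le12|u|^{2a-2}(1+y^2/u^2).$$

Taylor's formula and (11) yield $E_sF(R)\le|u|^{2a}+CkJ|u|^{2a-2}$. Since $F\ge0$, we may drop the requirement that input $i$ be the largest. Averaging over $s$ and $u$ and summing over $i$ proves (10).

We can now prove Theorem 3. Take $a=\alpha=\gamma-2$ and put $\varepsilon=\gamma-3$. If $c_0\le1$, the hypothesis gives $\varepsilon\le1/2$. By Theorem 2, it remains to exclude detection when $B\theta^{2a}<1$. Since $B\ge2$, we can then use $\theta_0=2^{-1/3}$, which makes the constants $C$ absolute. We will show that every $L$-symbol rule satisfies

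$$E|X_{t+1}|^{2a}\le B\theta^{2a}\,E|X_t|^{2a}. \tag{12}$$

For each symbol $\ell$, let $G_\ell=G\cap\{M_{t+1}=\ell\}$. By Jensen's inequality, revealing whether $G$ occurs can only increase the moment of the conditional expectation in (2). A second application of Jensen's inequality, on $G^c$, gives

$$E|X_{t+1}|^{2a}\le E[|Y|^{2a};G^c]+\sum_{\ell:\,P(G_\ell)>0}\frac{E[|Y|;G_\ell]^{2a}}{P(G_\ell)^{2a-1}}. \tag{13}$$

We first bound the sum. The upper bound on $Q_k$ implies $P(K>v)\le A_2v^{-a}$ for all $v>0$. Hence

$$E\min(K,y)^2=\int_0^y2v\,P(K>v)\,dv\le4A_2\,y^{2-a}. \tag{14}$$

By (9), Markov's inequality and (14),

$$P(|Y|>w,\,G)\le C\,E\min(1,K^2J^2/w^4)\le Ww^{-2a},\qquad W=CA_2J^a .$$

It follows that

$$E[|Y|;G_\ell]\le\int_0^\infty\min\big(P(G_\ell),Ww^{-2a}\big)\,dw\le2\,W^{1/(2a)}P(G_\ell)^{1-1/(2a)}.$$

Each symbol thus contributes at most $8W$ to (13), whatever the rule.

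For the first term of (13), we average (10) over $K$, with $K$ and $U$ independent. By (14), the error term is at most

$$CJ\,E\big[|U|^{2a-2}K^2;\,K<U^2/J\big]\le CA_2J\,E\big[|U|^{2a-2}(U^2/J)^{2-a}\big]=CA_2J^a .$$

The main term equals $B\,E|U|^{2a}-D$, where

$$D=E\big[K|U|^{2a};\,K\ge U^2/J\big].$$

The deficit $D$ comes from nodes whose degree is too large for the given input to dominate. For $y\ge1/2$, the lower bound on $Q_k$ gives

$$E[K;K\ge y]\ge\sum_{k\ge\lceil y\rceil}Q_k\ge\frac{A_1}{\varepsilon}(2y)^{-\varepsilon}.$$

Apply this with $y=U^2/J$, and use $E[U^2;U^2\ge J/2]\ge J/2$. We find

$$D\ge\frac{A_1}{\varepsilon}\,2^{-\varepsilon}J^{\varepsilon}\,\frac J2\ge\frac{A_1J^a}{3\varepsilon}.$$

Collecting the terms,

$$E|X_{t+1}|^{2a}\le B\theta^{2a}E|X_t|^{2a}+\Big(CLA_2-\frac{A_1}{3\varepsilon}\Big)J^a .$$

With $c_0=\min(1,1/(3C))$, the bracket is nonpositive, and (12) follows. Therefore $I_t^a\le E|X_t|^{2a}\le(B\theta^{2a})^t\to0$. ∎

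It remains to prove Theorem 4. If $\langle k^{2+\delta}\rangle=\infty$ for all $\delta>0$, then $\alpha=1$, and Theorem 2 together with $\theta_2\ge\theta_{KS}$ gives equality. Otherwise $EK^a<\infty$ for some $a\in(1,3/2]$. We then follow the plan of Ref. [8], which is to bound a higher moment and show that a nearly lossless scheme behaves like a sum. Equations (9) and (10) allow this under our weaker assumption on the degrees.

Suppose that $L$-symbol schemes detect along a sequence $\theta=\theta^{(n)}\to B^{-1/2}$. For each $n$, put $\bar I=\limsup_tI_t>0$. Along rounds with $I_{t+1}\to\bar I$, all limit points of $I_t$ lie in $[\bar I/(B\theta^2),\bar I]$. Inserting this in (3) gives $\bar I=O(B\theta^2-1)$. Thus $\bar I\to0$ as $n\to\infty$.

Next, apply Hölder's inequality to (9), and use $|U|^{2a-2}\le U^2(kJ)^{a-2}$ on the event in (10). Together with (2), this gives

$$E|X_{t+1}|^{2a}\le B\theta^{2a}E|X_t|^{2a}+C\,E[K^a]\,I_t^a .$$

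Since $B\theta^{2a}\to B^{1-a}<1$, we have $\limsup_tE|X_t|^{2a}\le C'\bar I^a$ for large $n$, with $C'$ independent of $n$.

Choose a late round $t_n$ such that $I_{t_n}\ge(1-1/n)\bar I$ and such that, for all $t\ge t_n-L$,

$$I_t\le(1+1/n)\bar I,\qquad E|X_t|^{2a}\le2C'\bar I^a .$$

Since $I_{t+1}\le B\theta^2I_t$, we get $I_{t_n-j}/\bar I\to1$ for $0\le j\le L$. The variables $X_{t_n-j}/\sqrt{\bar I}$ have bounded moments of order $2a>2$. Along a subsequence, they therefore converge in law to variables $Z_j$ of mean zero and variance one. Each $Z_j$ takes at least two and at most $L$ values.

Consider a round $t=t_n-j-1$ with $0\le j<L$. By (2) and (3),

$$E(Y-X_{t+1})^2=EY^2-I_{t+1}=o(\bar I).$$

Given $K=k$, the joint law of the $U_i$ is within $k\sqrt J\to0$ of $\nu^{\otimes k}$ in total variation. Each $U_i$ is of order $\sqrt{\bar I}$ in probability, so $(Y-\sum_iU_i)/\sqrt{\bar I}\to0$ in probability. In the limit,

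$$Z_j\overset{d}{=}B^{-1/2}\sum_{i=1}^KZ_{j+1}^{(i)},$$

with independent copies of $Z_{j+1}$ on the right. A sum of two or more independent copies of a variable with $v\ge2$ values takes at least $2v-1>v$ values. As $Q_2>0$, each $Z_j$ takes more values than $Z_{j+1}$. Then $Z_0$ takes at least $L+2$ values, a contradiction. ∎

In summary, the room for improving the message passing of Ref. [1] depends on the tail of the degree distribution. With three links per node there is none among symmetric rules on the same alphabet. When all moments above the second diverge, one bit reaches the same threshold as unrestricted messages, and for no other distribution does any finite alphabet do so. For power laws in the range of Theorem 3, the condition $B\theta^2>1$ is replaced by $B\theta^{2\gamma-4}>1$.

These results concern message passing on the infinite network from correlated initial messages. They make no claim about the exact minimum cut. Near its threshold, our scheme uses very large hubs and guarantees only a small advantage over guessing, so it may require very large networks. We have not determined $\theta_L$ for power laws with $\gamma>3$ outside the range of Theorem 3, nor whether an asymmetric three-symbol scheme can beat $7/8$.

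---

[1] J. Reichardt and M. Leone, *(Un)detectable cluster structure in sparse networks*, arXiv:0711.1452.

[2] H. Kesten and B. P. Stigum, Ann. Math. Statist. **37**, 1463 (1966).

[3] W. Evans, C. Kenyon, Y. Peres, and L. J. Schulman, Ann. Appl. Probab. **10**, 410 (2000).

[4] A. Decelle, F. Krzakala, C. Moore, and L. Zdeborová, Phys. Rev. E **84**, 066106 (2011).

[5] E. Mossel, J. Neeman, and A. Sly, Probab. Theory Relat. Fields **162**, 431 (2015) and Combinatorica **38**, 665 (2018); L. Massoulié, Proc. STOC (2014).

[6] M. Steel and M. Charleston, Bull. Math. Biol. **57**, 367 (1995); see also S. Roch and K.-C. Wang, Electron. Commun. Probab. **26** (2021), arXiv:1708.02524.

[7] E. Mossel, Random Struct. Algorithms **13**, 81 (1998).

[8] V. Jain, F. Koehler, J. Liu, and E. Mossel, *Accuracy-memory tradeoffs and phase transitions in belief propagation*, Proc. COLT (2019), arXiv:1905.10031.

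[9] H. P. Rosenthal, Israel J. Math. **8**, 273 (1970); D. Kh. Fuk and S. V. Nagaev, Theory Probab. Appl. **16**, 643 (1971).
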